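# A SHORT PROOF OF ZHAO'S THEOREM ON MINIMAX LINEAR ESTIMATION IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

The minimax linear kernel for estimating $f(0)$ in white noise, when $f\in L_2(\mathbb R)$ and $f'$ has a given Lipschitz bound, is a rescaled quadratic spline with infinitely many knots. The extremal property that identifies this spline is proved here by one slope bound and a telescoping sum. The proof includes existence, uniqueness and exact constants, and uses only calculus.

*Key words and phrases.* White noise model, linear minimax estimation, Fuller's problem, Kolmogorov comparison, Epanechnikov kernel.

## 1. Introduction.

Suppose that a signal $f$ on the real line is seen through

$$dY(t)=f(t)\,dt+\sigma\,dB(t),$$

where $B$ is Brownian motion and $\sigma>0$. For a given $M>0$, the signal is known to lie in

$$\mathscr F_M=\{f\in L_2(\mathbb R)\cap C^1(\mathbb R):\ |f'(x)-f'(y)|\le M|x-y|\text{ for all }x,y\}.$$

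The task is to choose $g\in L_2$ so that the estimator $\int g\,dY$ of $f(0)$ has the smallest maximum mean squared error over $\mathscr F_M$. The work of Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991) reduces this, after scaling, to the problem

$$I_{1,1}=\inf\Big\{\int_{-\infty}^{\infty} f^2\,dx:\ f\in\mathscr F_1,\ f(0)=1\Big\}.\tag{1}$$

The main result of Zhao (1997), her Theorem 3, is the solution of (1). She first argues that a minimizer exists and is even. She then finds its first two parabolic pieces through a case analysis of crossing points, and completes the solution by scaling and a numerical minimization. Gao (2017) uses the same kind of analysis at a boundary point.

Problem (1) has an older history. It is an instance of the control problem of Fuller (1961), treated further by Wonham (1963) and Zelikin and Borisov (1994). It is also a case of the sharp inequalities of Gabushin (1968). See Leonov (1999) for extremal problems of this kind in curve estimation.

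The proof below works directly with an arbitrary admissible function. Each passage from an extreme value of size $a$ to the next opposite extreme, of size $b$, contributes at least $\gamma(a^{5/2}-b^{5/2})$ to $\int f^2$, for an explicit constant $\gamma$. These bounds telescope, and repeating the passage that gives equality produces the minimizer. Section 2 contains the whole proof and compares it with earlier ones. Sections 3 and 4 recover the minimax kernel and the efficiency of the Epanechnikov kernel in the white noise model. No proof relies on a cited result.

## 2. Main results.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R)$. Every $f\in\mathscr F_1$ satisfies Taylor's inequality

$$|f(x+h)-f(x)-hf'(x)|\le h^2/2.\tag{2}$$

So if $|f(x)|\ge\delta^2$ with $\delta>0$, then $|f|\ge\delta^2/2$ on one of the intervals $[x-\delta,x]$ and $[x,x+\delta]$. Since $f\in L_2$, this cannot happen for arbitrarily large $|x|$. Hence $f$ tends to $0$ at $\pm\infty$, and we set $f(\infty)=0$.

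For $a>0$ and $b\ge0$, put $k=\sqrt{a+b}$. The *arc from $a$ to $-b$* is the function

$$\varphi(x)=\begin{cases}a-x^2/2,&0\le x\le k,\\ -b+(2k-x)^2/2,&k\le x\le 2k.\end{cases}$$

It is continuously differentiable and has slope $0$ at both ends. The integral of its square is

$$C(a,b)=\int_0^k\Big[\Big(a-\frac{x^2}2\Big)^2+\Big(b-\frac{x^2}2\Big)^2\Big]dx=\frac{\sqrt{a+b}}{30}\,(23a^2-14ab+23b^2).$$

The first lemma says that no descent from a maximum $a$ to a minimum $-b$ costs less.

**LEMMA 1.** *Let $f\in\mathscr F_1$, $a>0$, $b\ge0$ and $-\infty<s<t\le\infty$. Suppose that $f(s)=a$, $f'(s)=0$, $f(t)=-b$, and $-b\le f\le a$ on $[s,\infty)$. Then*

$$\int_s^t f^2\,dx\ge C(a,b).$$

**PROOF.** Fix $x\ge s$ and let $v=f'(x)$. Since $f'(s)=0$, we have $|v|\le x-s$, so $x\pm v\ge s$. By (2),

$$f(x)+v^2/2\le f(x+v)\le a,\qquad f(x)-v^2/2\ge f(x-v)\ge -b.$$

Thus, on $[s,\infty)$,

$$|f'|\le w(f),\qquad\text{where } w(y)=\sqrt{2\min(a-y,\ y+b)}.\tag{3}$$

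Let $t'$ be the first point of $(s,t]$ where $f=-b$, and let $s'$ be the last point of $[s,t')$ where $f=a$. Then $w(f)>0$ on $(s',t')$. By (3) and the substitution $y=f(x)$, which is the chain rule and needs no monotonicity,

$$\int_s^t f^2\,dx\ \ge\ \int_{s'}^{t'}f^2\,\frac{-f'}{w(f)}\,dx\ =\ \int_{-b}^{a}\frac{y^2}{w(y)}\,dy .$$

The arc satisfies $-\varphi'=w(\varphi)$. So the substitution $y=\varphi(x)$ turns the last integral into $\int_0^{2k}\varphi^2\,dx=C(a,b)$. $\square$

The second lemma is a minimization in one variable. Define

$$R(r)=\frac{C(1,r^2)}{1-r^5}=\frac{\sqrt{1+r^2}\,(23-14r^2+23r^4)}{30(1-r^5)},\qquad 0\le r<1 .$$

**LEMMA 2.** *The minimum of $R$ is $\gamma=R(q)=0.7640175\ldots$, where $q=0.242121\ldots$ is the solution in $(0,1)$ of $q+1/q=(3+\sqrt{33})/2$. Consequently,*

$$C(a,b)\ge\gamma\,(a^{5/2}-b^{5/2})\qquad\text{for all } a>0,\ b\ge0.\tag{4}$$

**PROOF.** For $0<r<1$ put $u=r+1/r$. Differentiation gives

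$$\begin{aligned}\frac{6\sqrt{1+r^2}\,(1-r^5)^2}{r}\,R'(r)&=(23r^4+10r^2-1)(1-r^5)+r^3(1+r^2)(23-14r^2+23r^4)\\&=-1+10r^2+23r^3+23r^4+10r^5-r^7\\&=r^2(1+r)^3(6+3u-u^2).\end{aligned}$$

As $r$ increases, $u$ decreases from $\infty$ to $2$. So $R'$ changes sign once, from negative to positive, at $u=(3+\sqrt{33})/2$.

For $b<a$, inequality (4) is just $R(\sqrt{b/a})\ge\gamma$, because $C$ is homogeneous of degree $5/2$. For $b\ge a$ it is trivial. $\square$

The next statement is Zhao's Theorem 3, together with existence and uniqueness.

**THEOREM 1.** *Let $k_0=\sqrt{1+q^2}=1.02889\ldots$, so that $q=|1-k_0^2|^{1/2}$. Put*

$$l_0=0,\qquad l_1=k_0,\qquad l_n=l_{n-1}+k_0\,(q^{n-2}+q^{n-1})\quad(n\ge2).$$

*Problem (1) has exactly one minimizer, namely*

$$f_0(x)=1+\int_0^{|x|}\int_0^t\sum_{n=1}^\infty(-1)^n\mathbf 1_{[l_{n-1},l_n)}(\tau)\,d\tau\,dt,\tag{5}$$

*and $I_{1,1}=2\gamma\approx2\times0.76402$.*

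**PROOF.** (i) *Lower bound.* Let $f\in\mathscr F_1$ and $|f(0)|=1$. Then $|f|$ attains its maximum $a_0\ge1$ at some $x_0$. Changing the sign of $f$ if necessary, assume $f(x_0)=a_0$.

Let $x_1$ minimize $f$ on $[x_0,\infty]$, let $x_2$ maximize $f$ on $[x_1,\infty]$, and continue alternately. Put $a_j=(-1)^jf(x_j)$, which is nonnegative because $f(\infty)=0$. Stop if $a_j=0$.

Suppose $a_j>0$. Then $x_j$ is finite. If $j\ge1$, then also $x_j>x_{j-1}$, since $f$ has opposite signs at these two points. So $x_j$ is an interior extremum and $f'(x_j)=0$. By construction, $-a_{j+1}\le(-1)^jf\le a_j$ on $[x_j,\infty)$. Lemma 1, applied to $(-1)^jf$, and (4) give

$$\int_{x_j}^{x_{j+1}}f^2\,dx\ \ge\ C(a_j,a_{j+1})\ \ge\ \gamma\,(a_j^{5/2}-a_{j+1}^{5/2}).$$

If the sequence never stops, then $a_j\to0$, because these integrals have a finite sum and $C(a,b)\ge a^{5/2}/2$. In either case, summing over $j$ yields

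$$\int_{x_0}^\infty f^2\,dx\ge\gamma\,a_0^{5/2}\ge\gamma .$$

By reflection the same bound holds on $(-\infty,x_0]$. Hence $\|f\|^2\ge2\gamma$.

(ii) *Attainment.* For $j=0,1,2,\dots$, take $(-1)^j$ times the arc from $q^{2j}$ to $-q^{2j+2}$. Lay these pieces end to end, starting at $x=0$. Piece $j$ has length $2k_0q^j$, so together they fill $[0,L)$, where $L=2k_0/(1-q)$.

Consecutive pieces meet with equal values and slope $0$. Values and slopes tend to $0$ as $x\uparrow L$. Continue by $0$ on $[L,\infty)$ and extend evenly. The result is a function $f_0\in\mathscr F_1$ with $f_0(0)=1$ and

$$\|f_0\|^2=2\sum_{j\ge0}q^{5j}\,C(1,q^2)=2R(q)=2\gamma .$$

On $(0,L)$ the second derivative of $f_0$ is $\pm1$. It starts at $-1$ and changes sign exactly at the midpoints of the pieces, which are $l_1,l_2,\dots$. Integrating twice gives (5).

(iii) *Uniqueness.* If $f$ is any minimizer, then $(f+f_0)/2$ is admissible in (1). By (i) and the parallelogram law,

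$$2\gamma\le\|(f+f_0)/2\|^2=2\gamma-\|f-f_0\|^2/4 .$$

Hence $f=f_0$. $\square$

Several ingredients of this proof are old. The arcs and the ratio $R$, written in the variable $k=\sqrt{1+r^2}$, appear in Zhao's proof, which is the closest to this one. Uniqueness by convexity appears there too. Inequality (3) is a half-line form of the second-order case of Kolmogorov's (1939) comparison theorem; Balazard (2020, Section 7.4) gives an exposition of comparison functions. Integrating such a slope bound is a familiar device in the study of inequalities between derivatives. The equation for $q$ is classical in Fuller's problem.

The simplification comes from reading the minimization of $R$ as the telescoping inequality (4), and applying it between the successive extremes of an arbitrary function. This removes the main labor from each of the three proofs known to me.

- Zhao's proof needs an existence theorem in function space, followed by crossing and cut-and-paste arguments about the unknown minimizer. Here Lemma 1 applies to every competitor, and existence follows from (ii).
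- The dynamic programming proof, as in Wonham (1963), needs a value function of position and slope. One must construct it, match its derivatives across a switching curve and verify the Bellman inequality.
- The multiplier proof, by the maximum principle and convexity, is the shortest of the three. See Zelikin and Borisov (1994), and Tikhomirov and Kochurov (2011) for the method in general. Besides $f_0$, it needs an adjoint function $p$ with $p''=f_0$, a quartic spline with infinitely many knots. One must solve for the ratio that makes $p$ vanish at the knots, establish the sign of $p$ between them and integrate by parts.

The present proof has no value function, adjoint function or switching condition. Its optimality argument does not even need the value of $q$. It uses only that $R$ attains its minimum, which is clear because $R$ is continuous and tends to $\infty$ at $1$. The differentiation in Lemma 2 serves to identify the constants.

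The two control proofs are summarized from memory. I have seen only the abstract of Gabushin (1968), so I cannot exclude an overlap with his method.

**COROLLARY.** *The support of $f_0$ is $[-L,L]$, where $L=2k_0/(1-q)=2.7151\ldots$. Every $f\in\mathscr F_M$ satisfies*

$$\|f\|^2\ge2\gamma M^{-1/2}|f(0)|^{5/2}.\tag{6}$$

*When $f(0)=c\ne0$, equality holds exactly for $f(x)=cf_0\big(\sqrt{M/|c|}\,x\big)$.*

**PROOF.** The support was found in (ii). Inequality (6) is trivial if $f(0)=0$. Otherwise apply Theorem 1 to $x\mapsto f\big(\sqrt{|c|/M}\,x\big)/c$. $\square$

Zhao reports $2.699$ for $L$. That is the value obtained when $k_0$ is truncated to $1.028$.

## 3. The minimax kernel and its risk.

The passage from (6) to the estimator is the hardest one-dimensional subproblem argument of Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991). It is short enough to include. Put

$$c=\Big(\frac{2\sigma^2\sqrt M}{\gamma}\Big)^{2/5},\qquad f_1(x)=cf_0\big(\sqrt{M/c}\,x\big),\qquad \psi=\frac{c}{5\sigma^2}\,f_1 .$$

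Then $f_1\in\mathscr F_M$, $f_1(0)=c$ and $\|f_1\|^2=4\sigma^2$.

**THEOREM 2.** *Among the estimators $\int g\,dY$ of $f(0)$ with $g\in L_2$, the maximum mean squared error over $\mathscr F_M$ is minimized exactly when $g=\psi$. The minimum is*

$$\frac{c^2}5=\frac15\Big(\frac2\gamma\Big)^{4/5}M^{2/5}\sigma^{8/5}\approx0.43189\,M^{2/5}\sigma^{8/5}.$$

**PROOF.** The risk of $g$ at $f$ is $(\langle g,f\rangle-f(0))^2+\sigma^2\|g\|^2$.

(i) Let $f\in\mathscr F_M$, and apply (6) to $f_1+\theta(f-f_1)$ for $0\le\theta\le1$. Equality holds at $\theta=0$, so comparing right derivatives there gives

$$2(\langle f_1,f\rangle-4\sigma^2)\ge10\sigma^2\,(f(0)/c-1).$$

This says that $\langle\psi,f\rangle-f(0)\ge-c/5$. The same holds for $-f$, so the absolute bias of $\psi$ is at most $c/5$. Its variance is $\sigma^2\|\psi\|^2=4c^2/25$. Hence its risk never exceeds $c^2/5$.

(ii) Let $g\in L_2$ and $z=\langle g,f_1\rangle$. By the Cauchy–Schwarz inequality, the risk of $g$ at $f_1$ is at least

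$$(z-c)^2+\frac{z^2}4=\frac{c^2}5+\frac54\Big(z-\frac{4c}5\Big)^2 .$$

So this risk exceeds $c^2/5$ unless $g$ is a multiple of $f_1$ and $z=4c/5$, that is, unless $g=\psi$. $\square$

## 4. The efficiency of the Epanechnikov kernel.

For $h>0$ let $K_h(x)=\frac3{4h}(1-x^2/h^2)_+$. This kernel is even and nonnegative, with

$$\int K_h\,dx=1,\qquad\int x^2K_h\,dx=\frac{h^2}5,\qquad\|K_h\|^2=\frac3{5h}.$$

By Taylor's inequality, its absolute bias over $\mathscr F_M$ is at most $Mh^2/10$. The bound is attained by $Mh^2f_0(x/h)$, which equals $Mh^2-Mx^2/2$ on $[-h,h]$. The maximum risk is therefore

$$\frac{M^2h^4}{100}+\frac{3\sigma^2}{5h}.$$

It is smallest at $h^5=15\sigma^2/M^2$, where it equals

$$\tfrac34\,15^{-1/5}M^{2/5}\sigma^{8/5}\approx0.43636\,M^{2/5}\sigma^{8/5}.$$

By Theorem 2, the best Epanechnikov kernel has minimax efficiency about $0.9898$ among linear estimators in the white noise model, for every $M$ and $\sigma$. This is the 99% figure with which Zhao confirmed a conjecture of Sacks and Ylvisaker (1981). Her transfer of the figure to density estimation rests on Donoho and Liu (1991) and is not repeated here.
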